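# On the dynamics of a driven particle in an infinite-dimensional random potential: absence of pinning and the zero temperature creep exponent for Gaussian correlations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Langevin dynamics of a particle pulled by a constant force $F$ through a Gaussian random potential with covariance proportional to $e^{-|x-y|^2/2}$. The dimension is sent to infinity before the time. We prove that the particle is never pinned: at every temperature $T\ge0$, any $F>0$ produces a displacement that grows linearly in time, and correlations decay on a time scale bounded independently of the age. At $T=0$ and for small $F$, the displacement at time $t\geq1$ is of order $F+F^4t$, up to a power of $\log(1/F)$ in the upper bound. This establishes the creep exponent $4$ and the crossover time $F^{-3}$ up to logarithms. For $0<T<e^{-1/2}$ the long-time velocity is $O(F^3)$, so the linear mobility vanishes.

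## 1 Introduction

A mean-field glass quenched to low temperature relaxes more and more slowly as it grows older [1]. Cugliandolo and Dean [2] found that in the spherical Sherrington–Kirkpatrick model an arbitrarily weak magnetic field ends this aging after a characteristic time, beyond which linear response fails. They traced the effect to the energy landscape, which has only two stationary points once the field is on. They closed by suggesting that a driven particle in a random potential might behave similarly.

Their mechanism is not available for the particle. A stationary Gaussian potential of the kind considered here still has infinitely many local minima after it is tilted, and any of them could trap the particle at zero temperature. The question is whether there is a critical force and, if not, how the velocity vanishes with the force.

The undriven particle in infinite dimension was studied in [3, 4]. Horner [5] added the force. Assuming a stationary state, he analysed power-law covariances numerically and by matched asymptotics, and found creep or pinning according to the decay exponent. For the Gaussian covariance at zero temperature, Thalmann [6] used numerics and scaling arguments to obtain an energy relaxation $t^{-2/3}$, the law $v\sim F^4$, and a crossover from aging to steady motion. Counting equilibria gives upper bounds on depinning thresholds of related models [7], but does not say which equilibria can be reached.

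The nearest rigorous work concerns spherical spin glasses. Their dynamical equations were derived in [8]. Equilibration in a field is known at high temperature or strong field [9], and at low temperature when the landscape is trivial [10]. Without a field, the low temperature dynamics of pure models approaches the threshold energy [11], and Langevin dynamics does not find stable minima in bounded time [12]. Discrete gradient algorithms on isotropic Gaussian fields have deterministic limits over finitely many steps [13]. We know of no earlier proof of a positive velocity at small force, or of a creep exponent, for the infinite-dimensional particle.

In this paper we prove both for the Gaussian covariance, without assuming stationarity or a scaling form. In Section 2 we state the results and rewrite the limiting dynamics as motion in a single deterministic landscape on a Hilbert space. In Section 3 we show that the accessible part of this landscape has no approximate equilibria once it is tilted. Section 4 gives the creep law at zero temperature, and Section 5 treats positive temperature.

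## 2 Dynamics

Put $c(x,y)=e^{-|x-y|^2/2}$, and let $V$ be the centred Gaussian field on $\mathbb R^N$ with covariance $N^{-1}c(x,y)$. This is the usual model, with lengths in units of $\sqrt N$ and energies in units of $N$. For a unit vector $\mathbf e$ and an independent Brownian motion $B$, the equation of motion is
$$dX_t=(-\nabla V(X_t)+F\mathbf e)\,dt+\sqrt{2T/N}\,dB_t,\qquad X_0=0. \tag{1}$$
By Proposition 4 below, the limits in probability
$$m(t)=\lim_{N\to\infty}X_t\cdot\mathbf e,\qquad \Delta(t,s)=\lim_{N\to\infty}|X_t-X_s|^2$$
exist and are deterministic. The correlation function is $C=e^{-\Delta/2}$. Throughout, $K$ denotes a positive constant that may change from line to line.

**Theorem 1 (no pinning).** *For every $T\ge0$ and $F>0$ there are $v_0>0$ and $K$, depending on $T$ and $F$, such that*
$$m(t)-m(s)\ge v_0(t-s)-K\qquad\text{for all }t\ge s\ge0 .$$
*In particular $C(s+\tau,s)\to0$ as $\tau\to\infty$, uniformly in the age $s$.*

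**Theorem 2 (zero temperature).** *Let $T=0$. There is an absolute constant $K$ with the following properties.*

*(i) For $0<F\le\frac12$ and $t\ge1$,*
$$K^{-1}(F+F^4t)\le m(t)\le K\,(F+F^4t)\log^{13}(1/F).$$

*(ii) For $0<F\le\frac12$ and $1\le s\le t\le F^{-3}$,*
$$\Delta(t,s)\le K(t-s)\big(s^{-2/3}+F^2\log^{13}(1/F)\big).$$

*(iii) For $F=0$ and $t\ge s\ge1$ we have $\Delta(t,s)\le K(t-s)s^{-2/3}$, while $\Delta(t,s)\to\infty$ as $t\to\infty$.*

Thus at $T=0$ the undriven particle ages for ever. A weakly driven particle slows down in the same way at first, and moves with average velocity $F^{4+o(1)}$ at times beyond $F^{-3}$.

**Theorem 3 (positive temperature).** *If $0<T<e^{-1/2}$, there is $K$ depending only on $T$ such that $\limsup_{t\to\infty}m(t)/t\le KF^3$ for $0<F\le1$. If $T\ge6$, then $m(t)\ge Ft/2$ for all $F,t\geq 0$.*

The value $e^{-1/2}$ is the dynamical transition temperature predicted by Eq. (4.13) of [5] for this covariance.

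### The limiting landscape

For a Hilbert space $E$, let $\Gamma(E)$ be the reproducing kernel space of $c$ on $E$. Set $H_0=\mathbb R\mathbf e\oplus L^2(\mathbb R)$ and $H_{k+1}=H_0\oplus\Gamma(H_k)$. The inclusion $H_0\subset H_1$ induces inclusions $H_k\subset H_{k+1}$ for all $k$. Let $H$ be the completion of the union, and let $\Pi_k$ be the projection on $H_k$. The maps $y\mapsto c(y,\cdot)$ define a smooth map $\eta:H\to H_0^\perp$ with
$$\langle\eta(y),\eta(y')\rangle=c(y,y'),\qquad H_{k+1}=H_0\oplus\overline{\rm span}\,\eta(H_k).$$
This construction is a relative of the tree expansions used for message passing algorithms [14].

If $\Pi$ projects on a closed subspace $E$, then $c(y,y')=e^{-|y-\Pi y|^2/2}c(\Pi y,y')$ for $y'\in E$. Hence
$$\text{the projection of }\eta(y)\text{ on }\overline{\rm span}\,\eta(E)\text{ is }e^{-|y-\Pi y|^2/2}\,\eta(\Pi y). \tag{2}$$

Let $S_y$ be the derivative of $\eta$ at $y$, and put $A_yg=S_yg+\langle y,g\rangle\eta(y)$. Differentiating $c$ shows that $S_y$ is an isometry with range orthogonal to $\eta(y)$ and $H_0$, and that
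$$\langle A_yg,\eta(y')\rangle=c(y,y')\langle g,y'\rangle,\qquad
\langle A_yg,A_{y'}g'\rangle=c(y,y')\big(\langle g,g'\rangle+\langle g,y'\rangle\langle g',y\rangle\big). \tag{3}$$
The role of $-V$ will be played by
$$\mu(y)=\langle y,\eta(y)\rangle,\qquad \nabla\mu(y)=\eta(y)+S_y^*y=\eta(y)-\mu(y)y+A_y^*y .$$
The gradient grows at most linearly and is Lipschitz on bounded sets. With $w_t=1_{[0,t]}\in L^2(\mathbb R)$, the deterministic equation
$$x_t=\int_0^t(\nabla\mu(x_s)+F\mathbf e)\,ds+\sqrt{2T}\,w_t \tag{4}$$
therefore has a unique global solution.

**Proposition 4.** *As $N\to\infty$, $-V(X_t)\to\mu(x_t)$ in probability. All scalar products among the vectors $\mathbf e$, $X_t$, $-\nabla V(X_t)$, $N^{-1/2}B_t$, at fixed times, converge in probability to those among $\mathbf e$, $x_t$, $\nabla\mu(x_t)$, $w_t$.*

*The same holds jointly with a second particle $X'$ in the same potential, whose noise agrees with $B$ up to time $a$ and has independent increments afterwards. Its limit $x'$ solves (4) with $w'_t=1_{[0,t\wedge a]}+1_{[-t,-(t\wedge a)]}$.*

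*Proof.* We use Gaussian conditioning, as in [13, 15]. For $|x|\le r$ and $|v|,|v'|\le1$, the increments of $v\cdot\nabla^2V(x)v'$ have standard deviation at most $KN^{-1/2}$ times the distance in $\mathbb R^{3N}$. By the inequalities of Dudley and Borell, with probability tending to one,
$$|V|+|\nabla V|+\|\nabla^2V\|\le K_r\quad\text{on }\{|x|\le r\}. \tag{5}$$

Fix a time horizon and let $y_0,y_1,\dots$ be the Euler scheme for (4) with step $h$. We construct a random linear map $\iota$ from a finite-dimensional subspace of $H$ to $\mathbb R^N$. It will be asymptotically isometric, send $\mathbf e$ to $\mathbf e$ and $w_{nh}$ to $N^{-1/2}B_{nh}$, and satisfy
$$V(\iota y_n)\to-\mu(y_n),\qquad|\nabla V(\iota y_n)+\iota\nabla\mu(y_n)|\to0 . \tag{6}$$
Then $\iota y_n$ is an Euler scheme for (1) up to $o(1)$. With probability tending to one, all increments of $N^{-1/2}B$ over time $h$ are $O(\sqrt h)$. By (5) and Gronwall's lemma, both Euler errors are then $O(\sqrt h)$ uniformly in time. Letting $h\to0$ proves the proposition. It also shows that $X$ stays in a fixed ball with probability tending to one.

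Let $E_0$ be the span of $\mathbf e$ and the $w_{nh}$, on which $\iota$ is prescribed. Let $z_0,z_1,\dots$ be the Gram–Schmidt orthonormalisation of $\eta(y_0),\eta(y_1),\dots$. Distinct points give independent vectors, and repeated points are skipped. Put $E_{n+1}=E_n\oplus\mathbb Rz_n$ and
$$\bar\mu_n(y)=\sum_{i\le n}\langle z_i,y\rangle\langle z_i,\eta(y)\rangle .$$
If $y_0,\dots,y_n\in E_n$, then $\mu$ and $\bar\mu_n$ have the same value and gradient at $y_n$. This gradient lies in $E_{n+1}$, so $y_{n+1}\in E_{n+1}$.

Write $-V(x)=N^{-1/2}\mathbf g(c(x,\cdot))$, with $\mathbf g$ isonormal on $\Gamma(\mathbb R^N)$. Suppose $\iota$ is defined on $E_n$. Put $Y_k=\iota y_k$, and let $\psi_0,\dots,\psi_n$ orthonormalise the functions $c(Y_k,\cdot)$, $k\le n$.

For $v\perp\iota E_n$, let $v\psi_n$ denote the function $x\mapsto(v\cdot x)\psi_n(x)$. It is a combination of the derivatives of the $c(Y_k,\cdot)$ with respect to $Y_k$ in direction $v$. Differentiating $c$ gives
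$$\langle v\psi_n,v'\psi_i\rangle=(v\cdot v')\,\delta_{ni}\qquad(i\le n,\ v'\perp\iota E_i).$$
Define $Z_n\perp\iota E_n$ by $Z_n\cdot v=N^{-1/2}\mathbf g(v\psi_n)$, and set $\iota z_n=Z_n$. Given $B,Z_0,\dots,Z_{n-1}$, the vector $\sqrt NZ_n$ is standard Gaussian on $(\iota E_n)^\perp$. Hence $|Z_n|\to1$, and $\iota$ remains asymptotically isometric.

Given also $Z_n$, the conditional mean of $-V$ is $\sum_{i\le n}(Z_i\cdot x)\psi_i(x)$. This is the formula for $\bar\mu_n$, with convergent coefficients. The derivatives of $V$ at $Y_n$ orthogonal to $\iota E_n$ have been revealed. The value of $V$ and its remaining $\dim E_n$ derivatives have conditional variance at most $1/N$. This proves (6). For two particles, interleave the two Euler schemes. ∎

### The response function

Write $\mu_t=\mu(x_t)$ and $\eta_t=\eta(x_t)$, so that $C(t,s)=\langle\eta_t,\eta_s\rangle$. Define $R(t,s)$ for $0\le s\le t$ by the familiar equation
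$$\partial_tR(t,s)=-\mu_tR(t,s)+\int_s^t\Sigma(t,u)R(u,s)\,du,\qquad R(s,s)=1, \tag{7}$$
where $\Sigma(t,u)=C(t,u)R(t,u)$. We set $R=0$ elsewhere.

The Picard iterates for $R(t,s)\exp\int_s^t\mu$ increase from $1$, and are dominated by the solution with $C\equiv1$ (compare [16]). Thus
$$e^{-\int_s^t\mu}\le R(t,s)\le e^{-\int_s^t\mu}\,r_0(t-s), \tag{8}$$
where
$$r_0(\tau)=\sum_{n\geq 0}\frac{\tau^{2n}}{n!(n+1)!},\qquad\int_0^\infty r_0(\tau)e^{-2\tau\cosh\theta}d\tau=e^{-\theta}\quad(\theta>0).$$

**Lemma 5.** *With $\chi(t)=\int_0^tR(t,s)\,ds$,*
$$x_t=F\chi(t)\,\mathbf e+\sqrt{2T}\,R(t,\cdot)+\int_0^tR(t,s)\eta_s\,ds . \tag{9}$$
*In particular $m=F\chi$ and $\mu_t=\int_0^t\Sigma(t,s)\,ds$.*

*Proof.* Call the right side $\hat x_t$. By (3), $A_{x_t}^*\hat x_t=\int_0^t\Sigma(t,s)x_s\,ds$. Together with (4) and (7), this shows that $d=x-\hat x$ satisfies
$$\dot d_t=(A_{x_t}^*-\mu_t)d_t+\int_0^t\Sigma(t,s)d_s\,ds,\qquad d_0=0 .$$
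Hence $d=0$. ∎

Put $\mathcal Lf(t)=\dot f(t)+\int_0^t\Sigma(t,s)(f(t)-f(s))\,ds$. Variation of constants gives, for $t\ge b$,
$$f(t)=R(t,b)f(b)+\int_b^tR(t,s)\Big[\mathcal Lf(s)+\int_0^b\Sigma(s,u)f(u)\,du\Big]ds . \tag{10}$$
Taking $f=1$ yields the sum rule
$$R(t,b)+\int_b^tR(t,s)\int_0^b\Sigma(s,u)\,du\,ds=1 , \tag{11}$$
so $R\le1$. If $I=[a,b]$ and $f(t)=\int_IR(t,s)\,ds$, then (10) and (11) express $f(t)$, for $t>b$, as an average of values of $f$ on $[0,b]$. Therefore
$$\sup_{t\ge0}\int_IR(t,s)\,ds=\max_{t\in I}\int_IR(t,s)\,ds . \tag{12}$$

## 3 The Energy Landscape

We first show that the landscape has a threshold. This is the counterpart of the algorithmic threshold of spherical spin glasses [17].

**Lemma 6.** *For all $y\in H$, $\ \varepsilon(y):=2-\mu(y)\ge e^{-|y|^2/2}$.*

*Proof.* Let $\omega_k=e^{-|y-\Pi_ky|^2/2}$ and $\omega_{-1}=0$. For $k\ge1$, let $y^{(k)}$ and $\eta^{(k)}$ be the components of $y$ and $\eta(y)$ in $H_k\ominus H_{k-1}$. Then $|y^{(k)}|^2=2\log(\omega_k/\omega_{k-1})$, and (2) gives $|\eta^{(k)}|^2=\omega_{k-1}^2-\omega_{k-2}^2$. Hence
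$$\langle y^{(k)},\eta^{(k)}\rangle\le\frac{\omega_{k-1}}2|y^{(k)}|^2+\frac{|\eta^{(k)}|^2}{2\omega_{k-1}}\le(\omega_k-\omega_{k-1})+(\omega_{k-1}-\omega_{k-2}).$$
Summing over $k$ gives $\mu(y)\le2-\omega_0$. ∎

Since $\int_0^t\Sigma(t,s)\,ds\le2$, (12) gives the following bound for any interval $I$:
$$\Delta\le d\text{ on }I\times I\quad\Longrightarrow\quad\sup_t\int_IR(t,s)\,ds\le2e^{d/2}. \tag{13}$$

Call a bounded set $\mathcal Y\subset H$ *accessible* if each $y\in\mathcal Y$ has the form
$$y=\xi+\int\eta(y')\,\nu_y(dy'),$$
with $\xi\in H_0$ and $\nu_y$ a finite **positive** measure on $\mathcal Y$. Points of such a set are also called accessible. By (9), every $x_t$ is accessible. At an accessible point,
$$\mu(y)=\int c(y,y')\,\nu_y(dy')\ge0,\qquad\nabla\mu(y)=\eta(y)+\int c(y,y')(y'-y)\,\nu_y(dy'). \tag{14}$$

The next lemma says that resisting a force costs energy.

**Lemma 7.** *If $y$ is accessible, then $\varepsilon(y)\ge\frac14\langle\nabla\mu(y),\mathbf e\rangle^2$. Moreover, for $|g|\le1$,*
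$$\int c(y,y')\langle y'-y,g\rangle^2\,\nu_y(dy')\le10 , \tag{15}$$
*and consequently $|\nabla\mu(y)|\le6$.*

*Proof.* For a unit vector $g$, Lemma 6 at $y+\lambda g$ gives
$$e^{-\lambda^2/2}\int c(y,y')e^{\lambda\langle y'-y,g\rangle}\nu_y(dy')\le2-\lambda\langle g,\eta(y+\lambda g)\rangle .$$
Adding the cases $\lambda=\pm1$ gives (15). The gradient bound follows from (14) and Cauchy–Schwarz.

For $g=\mathbf e$ the last scalar product vanishes. Put $\beta=\langle\nabla\mu(y),\mathbf e\rangle$, which is zero if $\mu(y)=0$. Otherwise, Jensen's inequality with $\lambda=\beta/\mu$ gives $\mu e^{\beta^2/(2\mu^2)}\le2$. Thus $2-\mu\ge\beta^2/(2\mu)\ge\beta^2/4$. ∎

On the other hand, an accessible point away from the threshold cannot be nearly stationary.

**Lemma 8.** *If $y$ is accessible and $f\in\mathbb R$, then $|\nabla\mu(y)+f\mathbf e|^2\ge10^{-3}\varepsilon(y)^{5/2}$.*

*Proof.* Drop $y$ from the notation and put $u=\nabla\mu+f\mathbf e$. The vectors $S^i\eta$, $i\ge0$, are orthonormal, so the numbers $u_i=\langle u,S^i\eta\rangle$ satisfy $\sum u_i^2\le|u|^2$. Since $S^*y=u-\eta-f\mathbf e$,
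$$P(z):=1-z\sum_{i\ge0}z^i\langle y,S^i\eta\rangle=P_0(z)-z^2\sum_{i\ge0}u_iz^i,\qquad P_0(z)=1-\mu z+z^2 .$$
The function $P$ is analytic in the unit disc.

For small $z$ put $\Omega=\sum_jz^jA^j\eta$ and $Q(z)=1+z\langle y,\Omega\rangle$. The identity $\Omega=\eta+zA\Omega$ reads $(1-zS)\Omega=Q\eta$, and hence $Q=1/P$.

The Taylor coefficients of $Q$ are nonnegative. Indeed, $\langle y',\eta\rangle\ge0$ for all $y'\in\mathcal Y$, and by (3)
$$\langle y',Ag\rangle=\int c(y,y'')\langle y'',g\rangle\,\nu_{y'}(dy'').$$
By induction, $\langle y',A^j\eta\rangle\ge0$ on $\mathcal Y$ for every $j$.

Suppose that $|u|^2<10^{-3}\varepsilon^{5/2}$, and let $r=1-\sqrt\varepsilon/10$. By Cauchy–Schwarz, $|P-P_0|\le\varepsilon/10$ on $|z|\le r$. For $z\in[0,1]$ we have $P_0(z)=(1-z)^2+\varepsilon z\ge\varepsilon/2$, because $\varepsilon\le2$. So $P\ge0.4\,\varepsilon$ on $[0,r]$.

By Pringsheim's theorem the series $Q$ has radius of convergence greater than $r$. Positivity of its coefficients then gives $|P(re^{i\theta})|\ge P(r)\ge0.4\,\varepsilon$ for every $\theta$. Choose $\theta\in[0,\pi/2]$ with $2\cos\theta=\mu$, so that $\sin\theta\le\sqrt\varepsilon$. Then
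$$|P_0(re^{i\theta})|=(1-r)\,|1-re^{2i\theta}|\le0.21\,\varepsilon .$$
Thus $|P(re^{i\theta})|\le0.31\,\varepsilon$, a contradiction. ∎

**Proposition 9.** *There is an absolute constant $K$ such that, for accessible $y$, $F>0$ and $0<\omega\le1$,*
$$|\omega\nabla\mu(y)+F\mathbf e|^2\ge\gamma(F):=K^{-1}\min(F^2,F^5).$$

*Proof.* Put $f=F/\omega$ and $u=\nabla\mu(y)+f\mathbf e$. If $|u|\le f/2$, then Lemma 7 gives $\varepsilon\ge f^2/16$, and Lemma 8 gives $|u|^2\ge K^{-1}f^5$. In every case $|u|^2\ge K^{-1}f^2\min(1,F^3)$. Multiply by $\omega^2$. ∎

## 4 Zero Temperature Dynamics

In this section $T=0$ and all constants are absolute. With $G(t)=|\dot x_t|^2$ and $\varepsilon_t=\varepsilon(x_t)$, the energy balance is
$$\int_s^tG=F(m(t)-m(s))+\varepsilon_s-\varepsilon_t . \tag{16}$$
Proposition 9 gives $G\ge\gamma(F)$. Since $0<\varepsilon\le2$, this proves Theorem 1 at $T=0$.

### The lower bound

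Fix $t$ and put $J(s)=\int_s^tG-Fm(t)$. By (16) and $m\ge0$, we have $J(s)\le\varepsilon_s$. Lemma 8 then gives $-\dot J\ge10^{-3}J_+^{5/2}$. Integrating this inequality,
$$\int_s^tG\le F^2\chi(t)+Ks^{-2/3}\qquad(0<s\le t). \tag{17}$$

Take $s=t/2$ and $0<F\le\frac12$. Then $Fm(t)\ge K^{-1}F^5t-Kt^{-2/3}$, so $m(t)\ge K^{-1}F^4t$ once $t$ exceeds a large multiple of $F^{-3}$. Also $\chi(t)\ge\int_0^1e^{-2\tau}d\tau$ for $t\ge1$, by (8). Together these give the lower bound in Theorem 2(i).

Since $\Delta(t,s)\le(t-s)\int_s^tG$, part (ii) follows from (17) and the upper bound in (i). The first claim of (iii) also follows from (17). When $F=0$, Lemma 8 and (16) give $\varepsilon_t\to0$, so $|x_t|\to\infty$ by Lemma 6. This completes (iii).

### The upper bound

We need to show that a trajectory which dissipates little also responds little.

**Proposition 10.** *Let $L\ge2$ and $D>0$. If $I$ is an interval of length at most $L$ and $\int_IG\le D$, then*
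$$\sup_t\int_IR(t,s)\,ds\le K(\log L)^{26/5}\big(1+L^{2/5}D^{3/5}\big).$$

The idea is to attach a test vector to each small ball visited by the particle. Its scalar product with $x_t$ dominates the response accumulated in that ball. Vectors attached to distant balls are nearly orthogonal, so an inequality of Bessel type bounds the sum of squares of these responses.

*Proof.* By (12) we may assume $I=[t_0,t]$. Let $\nu(ds)=R(t,s)\,ds$ on $I$, and $\phi=\nu(I)\le L$.

Put $x_s^+=\int_{t_0}^sR(s,u)\eta_u\,du$ for $s\ge t_0$, and $x^+_s=0$ for $s<t_0$. For $s>t_0$,
$$\mathcal L|x^+|^2(s)\le2\langle x^+_s,\mathcal Lx^+_s\rangle=2\langle x^+_s,\eta_s\rangle\le4 .$$
So (10) gives
$$|x_t^+|^2=\iint C\,d\nu\,d\nu\le4\phi . \tag{18}$$

Let $\Lambda=(120\log L)^2$. For real $\ell\ge1$ define
$$\delta_\ell=\frac2{\Lambda\ell},\qquad I_\ell=\Big\{\sigma\in[t_0,t-2\ell^2]:\int_\sigma^{\sigma+2\ell^2}G\le\frac1{\Lambda\ell^3}\Big\}.$$
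These sets decrease with $\ell$, and are empty unless $2\ell^2\le L$. If $\sigma\in I_\ell$, then $\Delta(\sigma',\sigma)\le\delta_\ell$ for all $\sigma'\in[\sigma,\sigma+2\ell^2]$. In Steps 1 and 2 we fix $\ell$ and write $\delta=\delta_\ell<10^{-3}$.

**Step 1: test vectors.** For $s\in I$, let $n\geq 0$ be the least integer with $|x_s-\Pi_nx_s|^2<16\delta$. Put
$$p=\Pi_nx_s,\qquad g=\frac{(1-\Pi_n)\eta_s}{|(1-\Pi_n)\eta_s|},\qquad g_s^j=A_p^jg .$$
We claim three properties.

(a) $\langle\eta_b,g\rangle\ge0$ for all $b$, and $\langle\eta_b,g\rangle\ge\sqrt\delta$ if $\Delta(b,s)\le4\delta$.

(b) $|A_{y_1}\cdots A_{y_j}g|^2\le\exp\sum_i|y_i-p|^2$ for all $y_1,\dots,y_j\in H$.

(c) $\langle g_s^j,g_{s'}^j\rangle\le\min\big(e^{j/\ell}C(s,s')^{j/2},\ C(s,s')/\delta\big)$.

To prove (a), let $q_k(b,s)=\langle x_b,(1-\Pi_k)x_s\rangle$. By (2),
$$\langle\eta_b,(1-\Pi_{k+1})\eta_s\rangle=C(b,s)\big(1-e^{-q_k(b,s)}\big). \tag{19}$$
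Together with (9), this gives $q_k\ge0$ by induction on $k$.

If $n=0$, then $g=\eta_s$ and (a) is clear. If $n\ge1$, put $d=q_{n-1}(s,s)\ge16\delta$. Then $|(1-\Pi_n)\eta_s|^2=1-e^{-d}\ge\delta$. When $\Delta(b,s)\le4\delta$ we have $q_{n-1}(b,s)\ge d-2\sqrt{\delta d}\ge d/2$. Hence $\langle\eta_b,g\rangle\ge\frac12e^{-2\delta}\sqrt{1-e^{-d}}\ge\sqrt\delta$.

By (3), every $A_y$ preserves $H_n^\perp$. On that space $|A_yf|^2=|f|^2+\langle f,y-p\rangle^2$. This gives (b).

For (c), let $n',p',g'$ belong to $s'$, and assume $n\le n'$. Then $A_{p'}^ig'\perp p$ for every $i$, so (3) gives the exact formula
$$\langle g_s^j,g_{s'}^j\rangle=c(p,p')^j\langle g,g'\rangle .$$
Here $0\le\langle g,g'\rangle\le\min(1,C(s,s')/\delta)$ by (19). Also $|p-p'|^2\ge\frac12\Delta(s,s')-64\delta$ and $32\delta\le1/\ell$. This proves (c).

**Step 2: the response of a ball.** Let $U=\{\sigma\in I_\ell:\Delta(\sigma,s)\le\delta\}$. We show that
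$$\nu(U)\le K\ell^{-2}\delta^{-1/2}\sum_{j\ge0}e^{-j/\ell}\langle x_t^+,g_s^j\rangle+KL^{-7}. \tag{20}$$

For $b\in I$ define
$$W_b(y_1,\dots,y_j)=\int_{b<s_j<\dots<s_1<t}R(t,s_1)\,c(x_{s_1},y_1)\,R(s_1,s_2)\cdots c(x_{s_j},y_j)\,R(s_j,b)\,ds_1\cdots ds_j ,$$
with $W_b=R(t,b)$ when $j=0$. Repeated use of (3) and (9), together with the positivity in (a), gives
$$\int_IW_b(y_1,\dots,y_j)\langle\eta_b,g\rangle\,db\le\langle x_t^+,A_{y_1}\cdots A_{y_j}g\rangle . \tag{21}$$

For $\sigma<b$, formula (10) applied to $R(\cdot,\sigma)$ reads
$$R(t,\sigma)=R(t,b)R(b,\sigma)+\int_b^t\!\!\int_\sigma^bR(t,s_1)C(s_1,\sigma_1)R(s_1,\sigma_1)R(\sigma_1,\sigma)\,d\sigma_1\,ds_1 .$$
Apply the same identity to $R(s_1,\sigma_1)$, and iterate. The remainder tends to zero because $R,C\le1$ and the times are ordered. We obtain
$$R(t,\sigma)=\sum_{j\ge0}\int_{\sigma<\sigma_1<\dots<\sigma_j<b}W_b(x_{\sigma_1},\dots,x_{\sigma_j})\,R(b,\sigma_j)\cdots R(\sigma_1,\sigma)\,d\sigma_1\cdots d\sigma_j . \tag{22}$$

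Take $\sigma\in U$ and $b\in[\sigma+\ell^2,\sigma+2\ell^2]$. We want to replace each $x_{\sigma_i}$ in (22) by $p$. Put $h_i=x_{\sigma_i}-p$, $v=\sum|h_i|^2$ and $\lambda=10\log L$. Since $|h_i|\le6\sqrt\delta$, we have $\lambda^2v\le j/(2\ell)$. With $Y=\sum\langle x_{s_i}-p,h_i\rangle$,
$$\prod_ic(x_{s_i},p+\lambda h_i)=e^{\lambda Y-\lambda^2v/2}\prod_ic(x_{s_i},p),$$
and the same holds with $1$ in place of $\lambda$. The inequality $e^Y\le e+e^{1-\lambda}e^{\lambda Y}$ therefore yields
$$W_b(x_{\sigma_1},\dots,x_{\sigma_j})\le e\,W_b(p,\dots,p)+e^{1-\lambda+\lambda^2v/2}\,W_b(p+\lambda h_1,\dots,p+\lambda h_j).$$

For $b'\in[b-1,b]$ we have $R(s_j,b')\ge R(s_j,b)R(b,b')\ge e^{-2}R(s_j,b)$, and so $W_b\le e^2W_{b'}$. Average this over $b'$ and use (21), (a), (b) and (18). This bounds the last $W_b$ by $K\delta^{-1/2}L^{1/2}e^{\lambda^2v/2}$. Hence
$$W_b(x_{\sigma_1},\dots,x_{\sigma_j})\le e\,W_b(p,\dots,p)+K\delta^{-1/2}L^{-19/2}e^{j/(2\ell)}. \tag{23}$$

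It remains to bound the other factors in (22). By Lemma 8 and Hölder's inequality,
$$\int_\sigma^b\varepsilon\le K(\ell^2)^{3/5}(\ell^{-3})^{2/5}=K .$$
Therefore $e^{-\int_\sigma^b\mu}\le Ke^{-2(b-\sigma)\cosh(1/\ell)}$. Now fix $b$, and integrate $R(b,\sigma_j)\cdots R(\sigma_1,\sigma)$ over the $\sigma_i$ and over $\sigma\in U\cap[b-2\ell^2,b-\ell^2]$. By (8) and the Laplace transform of $r_0$, the result is at most $Ke^{-j/\ell}$.

Insert (23) in (22), average over $b\in[\sigma+\ell^2,\sigma+2\ell^2]$, and integrate over $\sigma\in U$. Every $b$ that occurs has $\Delta(b,s)\le4\delta$. So (a) and (21) turn the first term of (23) into the first term of (20). The second term contributes at most $K\ell^{-1}\delta^{-1/2}L^{-17/2}\le KL^{-7}$. This proves (20).

**Step 3: summing over balls.** Fix $\ell_0$ with $I_{\ell_0}\neq\emptyset$, and let $\nu_0$ be the restriction of $\nu$ to $I_{\ell_0}$. Put
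$$\Theta(r)=\nu_0\otimes\nu_0\{\Delta\le r\},\qquad M=\sup_{\delta_{\ell_0}\le r\le1}\Theta(r)/r<\infty .$$
We show that $M\le K\Lambda^3\phi$. For $r\in[\delta_1,1]$, (18) gives $\Theta(r)/r\le K\Lambda\phi$.

Any smaller $r$ in the supremum equals $\delta=\delta_\ell$ for some $\ell\in[1,\ell_0]$. For this $\ell$ put $\bar g_j=\int g_s^j\,\nu_0(ds)$. By (c) and (18), $|\bar g_j|^2\le4\phi/\delta$, which we use for $j=0,1$.

For $j\ge2$ we use the other bound in (c). Since $\Theta(r')\le M(r'+\delta)$ on $[0,1]$, the pairs with $\Delta\le1$ contribute at most $M(4/j+\delta)$ to $\iint C^{j/2}d\nu_0\,d\nu_0$. By (18), the other pairs contribute at most $4\phi e^{-(j-2)/4}$. Hence
$$|\bar g_j|^2\le Ke^{j/\ell}(M+\phi)(j^{-1}+\ell^{-1})\qquad(j\geq2),$$
and so
$$\sum_{j\geq0}e^{-j/\ell}|\bar g_j|\le K\sqrt{\ell(M+\phi)}+K\sqrt{\phi/\delta}.$$
Integrate (20) against $\nu_0(ds)$, using $I_{\ell_0}\subset I_\ell$, (18) and $\ell\delta=2/\Lambda$. This gives
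$$\Theta(\delta)/\delta\le K\Lambda^{3/2}\sqrt{\phi(M+\phi)}+K\Lambda^2\phi .$$
Taking the supremum over $\delta$ and solving for $M$ proves the claim.

**Step 4: summing over scales.** Cut $I$ into cells of length $\ell^2$. Two points of $I_\ell$ in one cell satisfy $\Delta\le\delta_\ell$. Step 3 with $\ell_0=\ell$ therefore gives
$$\sum_{\rm cells}\nu(I_\ell\cap{\rm cell})^2\le K\Lambda^2\phi/\ell .$$
By Cauchy–Schwarz, a subset of $I_\ell$ that meets at most $k$ cells has $\nu$-mass at most $K\Lambda\sqrt{k\phi/\ell}$.

The set $I\setminus I_{2\ell}$ meets at most $K(1+\Lambda D\ell^3)$ cells. Indeed, apart from the last few cells, any cell that it meets carries, together with the next eight, a dissipation of at least $1/(8\Lambda\ell^3)$. In the same way $\nu(I\setminus I_1)\le K(1+\Lambda D)$, because $R\le1$.

Put $\Psi=L^{2/5}(\Lambda D)^{3/5}$. If $\Lambda D\ge L$, then $\phi\le L\le\Psi$. Otherwise let $\ell_*$ be the largest power of two not exceeding $(L/(\Lambda D))^{1/5}$. Split $I$ into $I\setminus I_1$, the sets $I_\ell\setminus I_{2\ell}$ for dyadic $\ell<\ell_*$, and $I_{\ell_*}$. We get
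$$\phi\le K(1+\Lambda D)+K\Lambda\sqrt\phi\,\Big(1+\ell_*\sqrt{\Lambda D}+\sqrt{L/\ell_*^3}\Big)\le K(1+\Psi)+K\Lambda\sqrt{\phi(1+\Psi)} .$$
Hence $\phi\le K\Lambda^2(1+\Psi)$, which proves the proposition. ∎

We can now finish the proof of Theorem 2(i). Put $l=\log(1/F)$ and $\chi=\chi(t)\ge K^{-1}$. Cut $[0,t]$ at the powers of two $1,2,4,\dots$ below $F^{-3}$ and at the multiples of $F^{-3}$. This gives at most $K(l+F^3t)$ intervals, each of length at most $F^{-3}$.

The first interval contributes at most $1$ to $\chi$. By (17), the interval starting at $2^i$ dissipates at most $F^2\chi+K2^{-2i/3}$. The intervals beyond $F^{-3}$ together dissipate at most $KF^2\chi$. Apply Proposition 10 to each interval, and Hölder's inequality to the sum over the last group. This gives
$$\chi\le Kl^{26/5}\Big(l+F^3t+(F^3t)^{2/5}\chi^{3/5}\Big).$$
Therefore $\chi\le Kl^{13}(1+F^3t)$, and Theorem 2 is proved. ∎

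## 5 Finite Temperature Dynamics

Now let $T>0$. Constants may depend on $T$ and on an upper bound for $F$. The particle never slows down, so we apply Proposition 9 to its position averaged over the recent noise.

Fix $a\ge0$. Let $H^a$ be the smallest closed subspace that contains $\mathbb R\mathbf e\oplus L^2[0,a]$ and is stable under $\eta$. Let $p_t$ be the projection of $x_t$ on $H^a$, and put $\omega_t=e^{-|x_t-p_t|^2/2}$. By (2) and (9),
$$p_t=m(t)\mathbf e+\sqrt{2T}\,R(t,\cdot)1_{[0,a]}+\int_0^tR(t,s)\,\omega_s\,\eta(p_s)\,ds .$$
In particular $p_t$ is accessible.

Let $x'$ be the second particle of Proposition 4. It has the same $C$, $\mu$ and $R$ as $x$, since $(V,X)$ and $(V,X')$ have the same law. Both $\langle p_t,p_s\rangle$ and $\langle x_t,x'_s\rangle$ solve the Volterra equation
$$O(t,s)=m(t)m(s)+2T\!\int_0^a\!R(t,u)R(s,u)\,du+\iint R(t,u)R(s,u')\,e^{O(u,u')-|x_u|^2/2-|x_{u'}|^2/2}\,du\,du' .$$
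They are therefore equal. The function $\langle x_t,x_s\rangle$ solves the same equation with $a=\infty$. Gronwall's lemma, applied to the negative part of the difference, gives
$$q(t,s):=\langle x_t,x_s\rangle-\langle p_t,p_s\rangle\ge0 .$$
Also $q(t,s)=0$ for $s\le a$, because then $x'_s=x_s$.

Now project (4) on $H^a$, and use (14) at both $x_t$ and $p_t$. Since $\omega_t\omega_sc(p_t,p_s)=C(t,s)e^{-q(t,s)}$, we find for $t>a$
$$\omega_t\nabla\mu(p_t)+F\mathbf e=\dot p_t-\int_a^t\Sigma(t,s)\big(1-e^{-q(t,s)}\big)(p_s-p_t)\,ds . \tag{24}$$

The energy balance is replaced by an entropy balance. The second inequality in (26) below is a form of the bound of Cugliandolo, Dean and Kurchan [18] on violations of the fluctuation-dissipation theorem.

**Lemma 11.** *For $a\ge0$ and $L\ge2$ there is a function $G\ge0$ on $[a+1,a+L]$ with*
$$\int G\le F\big(m(a+L)-m(a)\big)+K\log L \tag{25}$$
*such that, for almost every $s$ in this interval and all $t\in(s,a+L]$,*
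$$|\dot p_s|^2\le G(s),\qquad\big|TR(t,s)+\tfrac12\partial_s\Delta(t,s)\big|^2\le\Delta(t,s)\,G(s). \tag{26}$$

*Proof.* We work at finite $N$. Multiply $V$ by a smooth radial cutoff, equal to one on a ball that the particles leave before time $a+L$ with vanishing probability. Replace $V$ by zero if (5) fails on the support of the cutoff. The drift $b=-\nabla V+F\mathbf e$ is now smooth, and bounded uniformly in $N$. The limits in Proposition 4 are unchanged and hold also in expectation.

Condition on $V$ and on the noise up to time $a$. Let $\rho_s$ be the conditional density of $X_s$, which is smooth and positive for $s>a$. Put $T'=T/N$ and $\mathbf j_s=(b-T'\nabla\log\rho_s)(X_s)$. The Fokker–Planck equation gives
$$\frac d{ds}\Big(\mathbb E[V(X_s)-F\mathbf e\cdot X_s]+T'\!\int\rho_s\log\rho_s\Big)=-\mathbb E|\mathbf j_s|^2 .$$
Girsanov's theorem, comparing with free diffusion, gives
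$$T'\!\int\rho_{a+1}\log\rho_{a+1}\le\frac14\,\mathbb E\!\int_a^{a+1}|b(X_s)|^2ds-\frac T2\log(4\pi T').$$
Since Gaussian densities maximise entropy,
$$T'\!\int\rho_{a+L}\log\rho_{a+L}\ge-\frac T2\log\Big(\frac{2\pi e}N\,\mathbb E|X_{a+L}-X_a|^2\Big).$$
The terms in $\log N$ cancel in the difference.

Average over the conditioning, using Jensen's inequality for the logarithm, and let $N\to\infty$. In the limit $0\le\mu\le2$, the drift is bounded by Lemma 7, and $\Delta(a+L,a)\le KL^2$. So, along a subsequence, the measures $\mathbb E|\mathbf j_s|^2ds$ on $[a+1,a+L]$ converge weakly to a measure $\mathfrak m$ whose mass is bounded by the right side of (25). Let $G$ be its Lebesgue derivative.

For $s<s'$, the conditional mean of $X_{s'}-X_s$ equals that of $\int_s^{s'}\mathbf j$. The expected squared norm of this conditional mean is $\mathbb E\,(X_{s'}-X_s)\cdot(X'_{s'}-X'_s)$. In the limit we obtain $|p_{s'}-p_s|^2\le(s'-s)\,\mathfrak m[s,s']$, which gives the first inequality in (26).

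For the second, let $s<s'<t$ and $Y=X_t-X_{s'}$. For $r\in[s,s']$ put $f_r(x)=\mathbb E[Y\mid V,X_r=x]$. Itô's formula for the martingale $f_r(X_r)$, followed by an integration by parts, gives
$$\mathbb E\,Y\cdot\sqrt{2T'}(B_{s'}-B_s)=2T'\!\int_s^{s'}\!\mathbb E\,{\rm div}f_r(X_r)\,dr=-2T'\!\int_s^{s'}\!\mathbb E\,Y\cdot\nabla\log\rho_r(X_r)\,dr .$$
Hence
$$\mathbb E\,Y\cdot\big(X_{s'}-X_s-\sqrt{T'/2}\,(B_{s'}-B_s)\big)=\int_s^{s'}\mathbb E\,Y\cdot\mathbf j_r\,dr .$$
By Cauchy–Schwarz and (9), in the limit,
$$\Big|\frac{\Delta(t,s)-\Delta(t,s')-\Delta(s',s)}2-T\!\int_s^{s'}\!\big(R(t,r)-R(s',r)\big)dr\Big|^2\le\Delta(t,s')(s'-s)\,\mathfrak m[s,s'] .$$
By (4) and (9), $\Delta(t,\cdot)$ is continuously differentiable on $[0,t]$, and $\Delta(s',s)/(s'-s)\to2T$ as $s'\downarrow s$. Divide by $(s'-s)^2$ and let $s'\downarrow s$. ∎

*Proof of Theorem 1 for $T>0$.* Let $J\ge2$ and $L=J^3$. Let $\pi_J(t)$ be the integral of $\Sigma(t,s)$ over those $s$ with $J<t-s\le J^3$.

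For $t\in[a+L/2,a+L]$, split the integral in (24) at $s=t-J$. The recent part has norm at most $2\int_{t-J}^t|\dot p|$. The remaining part has norm at most $\sqrt{10\pi_J(t)}$. To see this, test it against a unit vector of $H^a$, and use Cauchy–Schwarz and (15) at $x_t$. Proposition 9 now gives, with $\gamma=\gamma(F)$,
$$\gamma\le3|\dot p_t|^2+12J\int_{t-J}^t|\dot p|^2+30\,\pi_J(t).$$
Average over $t\in[a+L/2,a+L]$ and use Lemma 11:
$$\gamma\le\frac{30}J\Big(F\big(m(a+L)-m(a)\big)+K\log L\Big)+\frac{60}L\int_{a+L/2}^{a+L}\pi_J .$$
Next integrate over $a$ in an arbitrary interval $[s,t]$. Since $m$ is Lipschitz and $\pi_J\le2$,
$$\gamma(t-s)\le30J^2F\big(m(t)-m(s)\big)+KJ^5+K(t-s)\frac{\log J}J+30\int_s^t\pi_J .$$

Choose $J_1\geq2$ so that $KJ^{-1}\log J\le\gamma/4$ for $J\ge J_1$. Put $J_{i+1}=J_i^3$ and $n=\lceil240/\gamma\rceil$. The ranges of $t-s$ that define the $\pi_{J_i}$ are disjoint, so $\sum_i\pi_{J_i}\le2$. For some $i\le n$ the last term is therefore at most $\gamma(t-s)/4$. Hence
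$$m(t)-m(s)\ge\frac{\gamma\,(t-s)}{60FJ_n^2}-\frac{KJ_n^3}F .$$
The statement about $C$ follows, at every temperature, from $\Delta(t,s)\ge(m(t)-m(s))^2$. ∎

*Proof of Theorem 3.* Let $T^2<1/e$. Choose $r$ large and $\alpha$ small so that both factors below are positive and
$$(1-\sqrt8\,\alpha)\big(e^{-1}-e^{-(r-\sqrt2)^2/2}-\alpha\big)>T^2 . \tag{27}$$
Apply Lemma 11 with $a=0$. We claim that on any interval $[s_1,s_2]\subset[1,L]$ with $\int_{s_1}^{s_2}\sqrt G\le\alpha$, the particle stays within distance $r+\sqrt2$ of $x_{s_1}$.

If not, there are times $s_1<b<t\le s_2$ with $|x_b-x_{s_1}|=r$, $\Delta(t,b)=2$, and $\Delta(u,b)\le2$ for $u\in[b,t]$. Integrating the second inequality in (26) gives
$$T\int_b^tR(t,u)\,du\ge1-\sqrt8\,\alpha .$$
The same inequality, multiplied by $C$, gives $|T\Sigma(u,s)-\partial_sC(u,s)|\le\sqrt{G(s)}$. Thus for $u\in[b,t]$,
$$T\int_0^b\Sigma(u,s)\,ds\ge C(u,b)-C(u,s_1)-\alpha\ge e^{-1}-e^{-(r-\sqrt2)^2/2}-\alpha .$$
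By (27), these two bounds contradict the sum rule (11). This proves the claim.

Cover $[1,L]$ by at most $1+\alpha^{-1}\int\sqrt G$ such intervals. By (13), Cauchy–Schwarz and (25),
$$\chi(L)\le K+K\sqrt{L\big(F^2\chi(L)+\log L\big)} .$$
Hence $\chi(L)\le K(F^2L+\sqrt{L\log L})$, which gives the first assertion.

Finally let $T\ge6$. As long as $R\ge\frac12$, (9) gives $\Delta(t,s)\ge2T\int_s^tR(t,u)^2du\ge T(t-s)/2$. Then $\Sigma(t,s)\le e^{-T(t-s)/4}$, and (11) gives $R\ge1-16/T^2>\frac12$. By continuity $R\ge\frac12$ at all times, so $m(t)\ge Ft/2$. ∎

## 6 Conclusions

For the infinite-dimensional particle with Gaussian correlations, the critical force is zero at every temperature. At zero temperature the behaviour anticipated in [2] does occur: an arbitrarily weak force interrupts aging. Up to logarithms, the characteristic time is $F^{-3}$ and the subsequent velocity is $F^4$.

The mechanism differs from that of the spherical model, because the force does not remove the minima. To resist a force $F$, the particle must sit at an energy at least of order $F^2$ above the threshold (Lemma 7). At such an energy no accessible point is nearly stationary, and the particle dissipates at a rate at least of order $F^5$ (Lemma 8). Only the work of the force can supply this power, so the velocity is at least of order $F^4$. Proposition 10 shows that this argument gives the correct exponent.

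Several questions remain open. We have bounded $m(t)/t$ at all large times, but have not proved that it converges or that the two-time functions become stationary. We expect that the logarithms in Theorem 2 can be removed. At positive temperature the creep exponent is undetermined, as is the linear mobility for $e^{-1/2}\le T<6$.

Finally, the proof uses a special property of the Gaussian covariance: the single function $\mu$ is both minus the energy and the restoring coefficient in (7). Horner [5] predicts true pinning for slowly decaying power-law correlations, so Theorem 1 should not be expected for every covariance.
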